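# On the limits of decentralized outflow control in dynamical flow networks with time-varying routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamical flow networks with constant exogenous inflows, in which each junction shares a unit capacity among its cells and each row of the routing matrix varies in time within a prescribed set. The load is the largest junction utilization produced by any admissible constant routing. For every $\rho>0$ we construct a network of load at most $\rho$ on which no decentralized Lipschitz state feedback ensures an ultimate bound on the queues that is uniform in the initial state and the routing signal. This holds even if the feedback is designed for that network. For decentralized controllers with arbitrary memory that keep a fixed minimum service rate on long queues, we obtain linear growth, from a suitable initial state and under a suitable routing signal, at load $O(\log L/L)$. Here $L$ bounds the mean number of cells in a trip. This is sharp up to the logarithm. In contrast, a Lipschitz feedback that also reads the queues immediately downstream, and is allowed to idle, gives a uniform ultimate bound at every load below one.

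## 1. Introduction

Road traffic, data and production systems are often modeled as networks of cells whose outflows are limited by a feedback controller. Como and Nilsson [7] proved that this model is well posed when the feedback is Lipschitz and the routing matrix is constant. They closed by asking about time-varying routing and about robustness to the routing matrix.

The question bears on the main argument for decentralized control. Generalized Proportional Allocation (GPA) uses only the queues at its own junction, yet it stabilizes every constant demand and routing in the interior of the capacity region [15]. Related results for queueing networks appear in [6, 13]. Since such a controller needs no turning ratios, one may expect it to tolerate drivers who change their routes. The cited theorems, however, assume constant routing. The conditions of [16] allow time-varying inflows, but keep the routing fixed and add up the loads over the whole network.

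In this paper, we show that the expectation fails, and that a better local design cannot restore it. We consider unit-capacity junctions, constant inflows, and turning ratios that vary independently from cell to cell within given sets.

* At any positive load, there is a network on which no decentralized Lipschitz feedback gives a uniform ultimate bound on the queues (Theorem 4.2). A feedback that looks one cell downstream gives such a bound at every load below one (Theorem 3.2).
* Let the junctions use their entire local history, a common clock and full knowledge of the network, and require them to serve long queues at a rate of at least $\beta>0$. Every such controller is stabilizing at loads below $\beta/L$ (Theorem 3.2). For each large $L$, there is one network of load $O(\beta^{-4}\log L/L)$ on which all of them admit linearly growing queues (Theorem 4.1).

The networks in these impossibility results are finite but very large. The initial state and the routing signal depend on the controller, and the signal may vary quickly. For GPA we also give an explicit example of polynomial size.

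The closest earlier work is in adversarial queueing theory [5]. There, FIFO is unstable at arbitrarily low load [1, 4], and every work-conserving protocol is stable at load $1/(d+1)$ when paths have at most $d$ links [12]. Some distributed protocols are stable at every load below one, but they read time stamps or path positions carried by the packets [2]. The instability results known to us in this line treat one discipline at a time. Ours, in a fluid model whose traffic carries no such information, cover all local non-idling rules at once. The idea of passing a backlog along a chain of gadgets that slow down fresh traffic comes from [4]. To hide the gadgets from the controllers, we adapt the random hypergraphs without short cycles of [3, 14].

### 1.1. Notation

Vector inequalities and the positive part $[\cdot]_+$ are entry-wise. We write $\mathbf 1$ for the all-one vector and $|x|=\sum_i|x_i|$ for the $\ell_1$-norm. For a finite set, $|\cdot|$ is its cardinality, and for a set of times, its Lebesgue measure. Relations involving rates are meant for almost every time.

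## 2. Model

A finite set $\mathcal E$ of cells is partitioned into sets $\mathcal E_v$, one for each junction $v\in\mathcal V$. We write $x^v$ for the restriction of a vector $x$ to $\mathcal E_v$. The volumes $x$, the inflows $u$ and the outflows $z$ satisfy
$$\dot x=u-z,\qquad u=\lambda+R(t)^Tz,\qquad x\ge0,\quad z\ge0,\quad |z^v|\le1, \tag{2.1}$$
with $x$ absolutely continuous and $z$ measurable. The exogenous inflow $\lambda\ge0$ is constant. The entry $R_{ij}(t)$ is the fraction of the outflow of cell $i$ that is sent to cell $j$, and the remaining fraction leaves the network.

Row $i$ of $R(t)$ belongs to a nonempty compact convex set $\mathcal R_i$ of nonnegative vectors with sum at most one. This row-wise form of uncertainty is standard in robust dynamic programming [11]. We put $\mathcal R=\prod_i\mathcal R_i$ and assume that every $R\in\mathcal R$ has spectral radius below one. A *routing signal* is a measurable map $t\mapsto R(t)\in\mathcal R$.

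A *network* consists of the cells, the junctions, $\lambda$ and $\mathcal R$. With $a(R)=(I-R^T)^{-1}\lambda$, its *load* and its *trip length* are, respectively,
$$\max_{R\in\mathcal R}\max_v|a^v(R)|\qquad\text{and}\qquad \max_{R\in\mathcal R}\max_i\big((I-R)^{-1}\mathbf 1\big)_i .$$
The second quantity is the largest mean number of cells that a particle visits before leaving.

We allow turns between arbitrary cells. To obtain a multigraph as in [7], one may give each cell its own tail node and represent each turn by an initially empty, always-green link. Such links stay empty and at most double the trip length.

As in [7], a *Lipschitz feedback* is a Lipschitz map $\zeta:\mathbb R_+^{\mathcal E}\to\mathbb R_+^{\mathcal E}$, here with $|\zeta^v|\le1$, that acts through
$$0\le z\le\zeta(x),\qquad x^T(\zeta(x)-z)=0. \tag{2.2}$$
It is *decentralized* if each $\zeta^v$ depends only on $x^v$.

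To include memory, we describe a controller by the behavior that it permits. A *local history* of junction $v$ is a triple $(x^v,u^v,z^v)$ of bounded nonnegative measurable functions on an interval $[0,T]$, with $x^v$ absolutely continuous, $\dot x^v=u^v-z^v$ and $|z^v|\le1$.

**Definition 2.1.** A *decentralized controller* assigns to each junction a set of permitted local histories. This set contains every history of length zero and is closed under restriction to shorter intervals $[0,T]$. Moreover, every permitted history on $[0,T]$ has a permitted continuation to any $[0,T']$ that satisfies
$$u^v(t)=\nu(t)+Q(t)^Tz^v(t),\qquad T<t\le T'. \tag{2.3}$$
Here $\nu\ge0$ is any prescribed bounded measurable vector, and $Q\ge0$ is any prescribed measurable matrix whose row sums are at most some constant below one. A *solution* is a solution of (2.1) all of whose local histories are permitted.

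Condition (2.3) only asks that the junction can be operated in isolation with part of its outflow fed back to it. The permitted histories may depend on the whole network.

**Definition 2.2.** Let $0<\beta\le1$. A decentralized controller is *$\beta$-non-idling* if there is $X_0\ge0$ such that, in every permitted history, $|z^v(t)|\ge\beta$ whenever $|x^v(t)|>X_0$.

A controller or feedback is *robustly stabilizing* if there is $K$ such that $\limsup_{t\to\infty}|x(t)|\le K$ for every initial state, routing signal and solution.

Our main results, Theorems 4.1 and 4.2, are stated in Section 4. We end this section with two examples. The second shows the mechanism behind the theorems.

**Example 2.3.** By Proposition 3.1 below, every decentralized Lipschitz feedback is a decentralized controller. So is every sampled-data rule that computes the green splits of each cycle from the whole local past, including rules that learn. The GPA feedback
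$$\zeta_i(x)=\frac{x_i}{|x^v|+\kappa},\qquad i\in\mathcal E_v,\quad\kappa>0,$$
is $\beta$-non-idling for every $\beta<1$.

**Example 2.4.** Let $L\ge12$ be an integer, $\eta=1/L$ and $k=1+\lceil\log_{3/2}L\rceil$. Arrange $L$ junctions in a ring. Each has layers $h=1,\dots,k$, and layer $h$ consists of $m_h=3^{k-h}2^{h-1}$ cells. The fractions $\pi_h=m_h/\sum_jm_j$ satisfy $\pi_{h-1}=\frac32\pi_h$ and $\pi_k\le\eta$. There are $O(L^4)$ cells.

A separate one-cell junction receives the inflow $5\eta$ and may send flow to any layer in the ring. A cell of layer $h$ may send flow to layer $h+1$ of its own junction, if there is one, and to any layer of the next junction. All rows are constant on each layer and have sum at most $1-\eta$.

A particle needs at least $L$ moves to return to a layer, so it visits each layer fewer than twice on average. Hence $a_i(R)\le\bar a_i:=10\eta/m_h$ in layer $h$, and the load is at most $10k/L$. Put $\bar a_i=5\eta$ at the source. If $10k\le L$, the fixed-time plan $\zeta\equiv\bar a$ is feasible and admits the solution $x\equiv0$. By Proposition 3.1, it ensures $|x(t)|\le|x(0)|$ under every routing signal.

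GPA, however, can diverge. Put $g(X)=X/(X+\kappa)$, start the source at equilibrium, and let all cells of each ring junction have equal volumes. In stage $r$, one junction drains from volume $Y_r$ to $2\kappa$ while the next one fills. Denote their current volumes by $Y$ and $X$.

The draining junction and the source deliver the flow $q=(1-\eta)(g(Y)+5\eta)$ to the filling junction. There, each layer $h<k$ passes the fraction $1-\eta$ of its outflow to layer $h+1$. All other rows are zero. Since $g(Y)\ge2/3$, the total inflow to the filling junction satisfies
$$G=q+(1-\eta)(1-\pi_k)g(X)\ge\tfrac32(1-\eta)g(X).$$
We can therefore split $q$ so that layer $h$ receives $\pi_hG$ in all, which keeps the cell volumes equal. Then $\dot X\ge q-2\eta\ge(1+\eta)g(Y)$, and so
$$Y_{r+1}\ge(1+\eta)(Y_r-2\kappa).$$
If $Y_0>2\kappa(L+1)$, then $Y_r$ grows geometrically. Stage $r$ lasts at most $\frac32Y_r$, and $|x|\ge Y_r$ throughout it. Thus $|x(t)|$ grows linearly.

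## 3. Well-Posedness and Stability

We first extend the well-posedness theorem of [7] to time-varying routing.

**Proposition 3.1.** *Let $\lambda(t)\ge0$ be bounded and measurable. Let $R(t)\ge0$ be measurable, with row sums at most one and spectral radius below one. Let $\zeta(t,x)\ge0$ be measurable in $t$ and $\ell$-Lipschitz in $x$, with $|\zeta^v|\le1$. Then (2.1)–(2.2) has a unique solution from every initial state, and any two solutions satisfy*
$$|x(t)-\tilde x(t)|\le e^{2\ell t}|x(0)-\tilde x(0)|.$$

*Proof.* For $x\in\mathbb R^{\mathcal E}$, let $F(t,x)$ be the set of $z$ with $0\le z\le\zeta(t,[x]_+)$, where $z_i$ equals its upper bound if $x_i>0$ and equals zero if $x_i<0$. The right-hand side of $\dot x\in\lambda-(I-R^T)F(t,x)$ is bounded, measurable in $t$ and upper semicontinuous in $x$, with nonempty compact convex values. Such an inclusion has a global solution [8, §5]. It stays nonnegative because $\dot x_i\ge0$ when $x_i<0$. The outflow $z=(I-R^T)^{-1}(\lambda-\dot x)$ is measurable and determined by $x$.

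Given two solutions, put $y=\zeta(t,x)-z$ and $\tilde y=\zeta(t,\tilde x)-\tilde z$. Let $\sigma_i=\operatorname{sign}(x_i-\tilde x_i)$ where $x_i\ne\tilde x_i$, and $\sigma_i=\operatorname{sign}(\tilde y_i-y_i)$ elsewhere. Since $\dot x_i=\dot{\tilde x}_i$ almost everywhere on $\{x_i=\tilde x_i\}$,
$$\frac{d}{dt}|x-\tilde x|=\sigma^T(I-R^T)(y-\tilde y)-\sigma^T(I-R^T)\big(\zeta(t,x)-\zeta(t,\tilde x)\big).$$
By (2.2), $\sigma^T(y-\tilde y)=-|y-\tilde y|$. As $R^T$ does not increase the $\ell_1$-norm, the first term is nonpositive and the second is at most $2\ell|x-\tilde x|$. Gronwall's inequality completes the proof. ∎

Next, we give the two positive results against which the impossibility theorems should be read. The first is a counterpart of the bound in [12]. The second uses a worst-case version of back-pressure control [17, 18]; see [9] for another variant with unknown routing. Define
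$$p_i(x)=\Big[x_i-\max_{r\in\mathcal R_i}r^Tx\Big]_+ .$$

**Theorem 3.2.** *Consider a network with load at most $\rho$ and trip length at most $L$.*

*(i) If $\rho L<\beta$, every $\beta$-non-idling decentralized controller is robustly stabilizing.*

*(ii) Let $\zeta^v(x)$ be the Euclidean projection of $p^v(x)$ onto $\{\xi\ge0:|\xi|\le1\}$. If $\rho<1$, this Lipschitz feedback is robustly stabilizing.*

*Proof.* (i) Let
$$\Phi(W)=\tfrac12\sum_v(\mathbf 1^TW^v)^2,\qquad V(x)=\max_{R\in\mathcal R}\Phi\big((I-R^T)^{-1}x\big).$$
The function $V$ is locally Lipschitz and lies between $|x|^2/(2|\mathcal V|)$ and $L^2|x|^2/2$.

Fix $t$, let $R_*$ attain $V(x(t))$, and put $W=(I-R_*^T)^{-1}x(t)$. Then $W\ge x(t)$ and $|W|\le L|x(t)|$. For $s<t$, put $Z=\int_s^tz$. By convexity of the sets $\mathcal R_i$, there is $\bar R\in\mathcal R$ whose rows satisfy
$$(W_i+Z_i)\bar R_i=W_i(R_*)_i+\int_s^tz_i(\tau)R_i(\tau)\,d\tau .$$
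Integrating (2.1) gives $(I-\bar R^T)(W+Z)=x(s)+(t-s)\lambda$. Since $\Phi$ is convex,
$$V(x(s))\ge\Phi\big(W+Z-(t-s)a(\bar R)\big)\ge V(x(t))+\sum_v|W^v|\big(|Z^v|-(t-s)\rho\big).$$
Letting $s\uparrow t$, we obtain for almost every $t$
$$\frac{d}{dt}V(x)\le\rho L|x|-\sum_v|x^v||z^v|\le-(\beta-\rho L)|x|+\beta|\mathcal V|X_0 .$$
This gives a uniform ultimate bound.

(ii) The vector $\zeta^v$ maximizes $\xi^Tp^v-\frac12\xi^T\xi$ over $\{\xi\ge0:|\xi|\le1\}$. It vanishes wherever $p^v$ does, so $z=\zeta(x)$. It also satisfies $(\zeta^v)^Tp^v\ge P_v-\frac12$, where $P_v=\max_{i\in\mathcal E_v}p_i$.

Let $R_*\in\mathcal R$ attain the maxima in the definition of $p$. Then $(I-R_*)x\le p$, which gives $\max_ix_i\le L\max_vP_v$ and
$$\lambda^Tx=a(R_*)^T(I-R_*)x\le\rho\sum_vP_v.$$
Therefore
$$\frac{d}{dt}\tfrac12x^Tx\le\lambda^Tx-\zeta^Tp\le-\frac{1-\rho}{L}\max_ix_i+\frac{|\mathcal V|}{2},$$
and the claim follows. ∎

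## 4. Instability

This section is devoted to the following two theorems.

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. For every $\beta\in(0,1]$ and every integer $L\ge200/\beta$, there is a network with trip length at most $L$ and load at most*
$$\frac{c\,\ln L}{\beta^4L}$$
*on which every $\beta$-non-idling decentralized controller admits an initial state, a routing signal and a solution with $|x(t)|\ge t$ for all $t\ge0$.*

**Theorem 4.2.** *For every $\rho>0$, there is a network with load at most $\rho$ on which no decentralized Lipschitz feedback is robustly stabilizing.*

For Lipschitz feedbacks and sampled-data rules, the solution in Theorem 4.1 is the only one with its initial state and routing signal, by Proposition 3.1.

Two obstacles separate Theorem 4.1 from Example 2.4. First, a controller that knows the network can favor the last layer and flush the backlog. We therefore place each junction in many overlapping gadgets, in which its cells have different roles. The overlaps must not create routes of high load. Second, the junctions could test the gadgets in a synchronized way and recognize the active one from a change in their inflows. We prevent this by running many gadgets in parallel, so that the inflows of each depend only on the choice of those that precede it.

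Throughout the section we use the parameters
$$\eta=\frac1L,\qquad B=1+\lceil2/\beta\rceil,\qquad k=1+\lceil B\ln L\rceil,$$
$$J=16\lceil4/\beta\rceil+2,\qquad C=J+7,\qquad \varepsilon=\frac{\eta^2}{J+C+1}.$$
They satisfy $B\le4/\beta$, $C\le89/\beta$, $k\le5\beta^{-1}\ln L$ and $(C+1)\eta\le1$. Put $m_h=B^{k-h}(B-1)^{h-1}$ for $1\le h\le k$, $M=\sum_hm_h$ and $\pi_h=m_h/M$. Then
$$\pi_h\le\pi_{h-1}\le(1+\beta/2)\pi_h\quad(2\le h\le k),\qquad \pi_k\le\eta. \tag{4.1}$$

Consider a finite set $U$ of junctions, each with $M$ cells. A *pattern* $S$ consists of $w$ junctions of $U$ together with a labeling of their cells, such that each of these junctions has exactly $m_h$ cells with label $h$.

A *profile* is a family $(z^v)_{v\in U}$ with $z^v\ge0$ and $|z^v|\le1$. Given a profile, let $o_h(S)$ be the total outflow of the cells with label $h$ in $S$, and let $o(S)=\sum_ho_h(S)$. We call $S$ *balanced* for the profile if
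$$o_h(S)\le\pi_h\big(o(S)+\eta w\big),\qquad 1\le h\le k. \tag{4.2}$$
The *incidence graph* of a family of patterns joins each pattern to its junctions.

**Lemma 4.3.** *There are an integer $w\ge20kBL$, a finite set $U$ and a nonempty finite family of patterns such that*

*(a) the incidence graph has no cycle of length at most $2L$;*

*(b) for every profile, at most a fraction $\varepsilon$ of the patterns are unbalanced.*

*Proof.* We use Hoeffding's inequality [10]: a sum of $N$ independent variables, each confined to an interval of length $d$, exceeds its mean by $N\delta$ or more with probability at most $e^{-2N\delta^2/d^2}$.

Put $\delta=\eta\pi_k/2$ and fix $w\ge20kBL$ with $ke^{-w\delta^2/2}\le\varepsilon/4$. Let $\Gamma$ be a finite $\delta$-net, in the $\ell_1$-norm, of $\{\xi\in\mathbb R_+^M:|\xi|\le1\}$. Fix an integer $D\ge8(1+w\ln|\Gamma|)/\varepsilon^2$.

Let $U$ consist of $w$ columns of $N$ junctions, and draw $DN$ patterns independently. Each pattern takes a uniformly random junction from every column and a uniformly random labeling of it, all independently.

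Fix a profile. For a random pattern, $o_h-\pi_ho$ is a sum of $w$ independent centered variables in $[-1,1]$. Call the pattern *skewed* if this sum exceeds $\delta w$ for some $h$. This has probability at most $\varepsilon/4$. Hence more than a fraction $\varepsilon/2$ of the patterns are skewed with probability at most $e^{-DN\varepsilon^2/8}$.

There are $|\Gamma|^{wN}$ profiles with values in $\Gamma$. So, with probability at least $1-e^{-N}$, none of them has more than a fraction $\varepsilon/2$ of skewed patterns. Rounding an arbitrary profile to $\Gamma$ changes $o_h-\pi_ho$ by at most $\delta w$. A pattern that is unbalanced for a profile is therefore skewed for its rounding.

A pattern contains two given junctions with probability at most $N^{-2}$. The expected number of cycles of length $2j$ is thus at most
$$(DN)^j(wN)^jN^{-2j}=(Dw)^j,$$
which does not depend on $N$. For large $N$, some outcome has the property of the previous paragraph and at most $DN/2$ cycles of length at most $2L$. Deleting one pattern from each such cycle gives (a) and (b). ∎

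We can now define the network. A *group* is a copy of $U$ with its patterns. A *block* consists of $L$ disjoint groups. The *ring* consists of $JL$ blocks, indexed modulo $JL$. Put $n=Lw$. There are also $Cn$ *sources*, each a one-cell junction with exogenous inflow $\eta$. No other cell has exogenous inflow, so $|\lambda|=Cw$.

Let $S$ be a pattern, $h$ a label, and $\alpha$ a probability vector on the junctions of $S$ with $\alpha_v\le B/w$. We denote by $e(S,h,\alpha)$ the probability vector on cells that selects a junction according to $\alpha$, and then one of its cells with label $h$ in $S$ uniformly. There are two kinds of rows.

* An *advance row* of a cell that has label $h<k$ in a pattern $S$ is a vector $(1-\eta)e(S,h+1,\alpha)$.
* A *transfer row into block $j$* is $1-\eta$ times a nonnegative combination of vectors $e(S,h,\alpha)$ with $S$ in block $j$. The weights add up to at most one overall, and to at most $B/L$ in each group.

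For a cell of block $j$, the set $\mathcal R_i$ is the convex hull of its advance rows and of the transfer rows into blocks $j+1,\dots,j+J$. For a source, it is the convex hull of all transfer rows. These sets are polytopes that contain zero. All row sums are at most $1-\eta$, so the trip length is at most $L$.

**Lemma 4.4.** *Fix $R\in\mathcal R$ and a ring junction $v_0$. A particle that moves according to $R$ visits $v_0$ on average at most $4kB^2/(Lw)$ times if it starts at a source, and at most twice if it starts anywhere. In particular, the load is at most $4CkB^2/L$.*

*Proof.* We generate each step in three draws. The particle first draws an advance or transfer row. It then either leaves, with probability at least $\eta$, or draws a triple $(S,h,\alpha)$. Finally it moves to a cell drawn from $e(S,h,\alpha)$. Given everything before the last draw, it lands at any specified junction with probability at most $B/w$.

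Between two draws of a transfer row into the block of $v_0$, the particle makes at least $L$ moves. Since $(1-\eta)^L\le e^{-1}$, there are on average at most two such draws. Hence the particle makes on average at most $2B/L$ transfers into the group of $v_0$. Each starts a *stay*, which continues as long as the particle makes advance moves.

Divide a stay into *runs*, the maximal strings of consecutive moves that use the same pattern. Labels increase along a run, so a run has at most $k$ moves. Call a run *near* if its pattern contains $v_0$.

Suppose that the first triple of a near run has just been drawn, and number the moves from there on. With probability at least
$$1-e^{-1}-2LB/w>\tfrac12,$$
there are at most $L$ moves, and none of those in this stay lands at $v_0$ or at the junction where the preceding run ended.

On this event, the stay has no further near run. Suppose instead that runs $1$ and $l$ are near, with $2\le l\le L$. Let $S_j$ be the pattern of run $j$ and $v_j$ the junction where that run ends. Then
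$$v_0,\ S_1,\ v_1,\ S_2,\ \dots,\ v_{l-1},\ S_l,\ v_0$$
is a walk in the incidence graph that never immediately reverses an edge and returns to its start. It contains a cycle of length at most $2L$, which contradicts Lemma 4.3(a).

A stay thus has on average at most two near runs, and so at most $2kB/w$ landings at $v_0$. This gives the first bound. From an arbitrary cell, the initial position and the initial stay add at most $1+2kB/w$, which gives the second. The load of a ring junction is at most $|\lambda|=Cw$ times the first bound, and the load of a source is $\eta$. ∎

The next lemma is the central step. It shows that a block can be made to store almost all the flow supplied to it, whatever its controllers do.

**Lemma 4.5.** *Fix a decentralized controller, a block, and permitted histories of its junctions up to the start of a time interval $I$ of length $T$. Suppose that some cells outside the block, all allowed to transfer into it, have total outflow $nf(t)$ on $I$, where $\beta\le f\le J+C$. Put $Y=\int_If$.*

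*Then there are measurable admissible rows for these cells and for the block, and permitted continuations on $I$ in the block, such that the inflows of the continuations are exactly those produced by the rows. Moreover, each of $n$ junctions, called collectors, gains a volume between*
$$(1-\eta)Y-4\eta T\qquad\text{and}\qquad Y, \tag{4.3}$$
*the other junctions of the block receive no inflow, and no flow is sent to other blocks.*

*Proof.* Put $\gamma=(1-\eta)f-2\eta$. Since $\eta\le\beta/8$,
$$\gamma\ge\beta/2+\eta,\qquad 1+1/\gamma\le B. \tag{4.4}$$

*Choice of the continuations.* We treat the groups $i=1,\dots,L$ in order, starting from $I_1=I$. Given $I_i$, use (2.3) to choose, for every junction $v$ of group $i$, a trial continuation in which each cell receives the inflow $G_v(t)/M$, where
$$G_v(t)=\begin{cases}\gamma(t)+(1-\eta)|z^v(t)|,&t\in I_i,\\0,&t\notin I_i.\end{cases}$$
These continuations do not refer to any pattern of group $i$. At each time they define a profile. By Lemma 4.3(b) and averaging over the patterns, some pattern $S_i$ is unbalanced on a set of times of measure at most $\varepsilon T$.

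The junctions of $S_i$ become collectors and keep their trial continuations. For the other junctions of the group, we take continuations with zero inflow. Finally, let
$$I_{i+1}=\{t\in I_i: S_i\text{ is balanced at time }t\}.$$
Then $|I\setminus I_i|\le L\varepsilon T$ for all $i$.

A collector of group $i$ gains volume at rate $\gamma-\eta|z^v|$ on $I_i$, and loses volume at rate at most one elsewhere. Its gain is at most $Y$ and at least
$$\int_I\gamma-\eta T-(J+C+1)L\varepsilon T=(1-\eta)Y-4\eta T .$$
This proves (4.3).

*Choice of the rows.* It remains to produce the inflows $G_v/M$. Fix $i$ and $t\in I_i$, abbreviate $o_h=o_h(S_i)$ and $o=o(S_i)$, and put
$$G=\sum_{v\in S_i}G_v=w\gamma+(1-\eta)o,\qquad \alpha_v=G_v/G .$$
By (4.4), $\alpha_v\le B/w$. It suffices to deliver, for each $h$, the flow $\pi_hG$ with the distribution $e(S_i,h,\alpha)$. Let $d_{i,h}$ denote the part that must come from outside the block, with $d_{i,h}=0$ for $t\notin I_i$.

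If $t\in I_{i+1}$, give the cells of $S_i$ with label $h<k$ the row $(1-\eta)e(S_i,h+1,\alpha)$. With $o_0=0$, we then have
$$d_{i,h}=\pi_hG-(1-\eta)o_{h-1}.$$
Note that $(1-\eta)(o+\eta w)\le w$. For $h\ge2$, (4.1), (4.2) and (4.4) give
$$(1-\eta)o_{h-1}\le\pi_h\big((1-\eta)o+\eta w+\beta w/2\big)\le\pi_hG .$$
Hence $d_{i,h}\ge0$, and
$$\sum_hd_{i,h}=w\gamma+(1-\eta)o_k\le w(\gamma+\eta).$$

If $t\in I_i\setminus I_{i+1}$, use no advance rows in group $i$. Then $d_{i,h}=\pi_hG$ and $\sum_hd_{i,h}\le w(\gamma+1)$. Since the sets $I_i$ are nested, this case occurs for at most one $i$ at any time. All rows of the block that have not been specified are zero.

It follows that
$$\sum_{i,h}d_{i,h}\le n(\gamma+\eta)+w=(1-\eta)nf .$$
Give every supplying cell the transfer row that has weight $d_{i,h}/((1-\eta)nf)$ on $e(S_i,h,\alpha)$. These weights add up to at most one. Within one group, they add up to at most $w(\gamma+1)/(n\gamma)\le B/L$. The row is therefore admissible, and it delivers exactly the flows $d_{i,h}$. All the rows are measurable in $t$. ∎

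With these lemmas at hand, we prove the two theorems.

*Proof of Theorem 4.1.* By Lemma 4.4, the load is at most $4CkB^2/L\le3\cdot10^4\beta^{-4}\ln L/L$. Fix a $\beta$-non-idling decentralized controller with threshold $X_0$, and call $[\,|x^v|-X_0]_+$ the *excess* of junction $v$. The sources start empty. Since $\eta<\beta$, they never have positive excess.

We build the solution in stages $[t_r,t_{r+1}]$ of length $T_r$, starting from $t_0=0$. In stage $r$ the collectors lie in block $r$. Put
$$Y_r=\frac{|x(t_r)|}{3n}.$$
Initially, $n$ junctions in each of the blocks $-3,-2,-1$ hold the volume $Y_0$, and all other junctions are empty. We regard the former as the collectors of stages $-3,-2,-1$. We take $Y_0>0$ so large that
$$|\mathcal V|X_0\le\frac{\eta nY_0}{J+C}. \tag{4.5}$$
The induction hypothesis at time $t_r$ is the following.

(H) We have $Y_0\le\dots\le Y_r$. Every excess is at most $Y_r$, and only the collectors of the last $J$ stages can have positive excess.

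*Construction of stage $r$.* The *suppliers* are the sources and the collectors of the last $J$ stages. Continue all junctions outside block $r$ with no inflow other than the exogenous one. End the stage when the suppliers have released a total volume $nY_r$.

By (H) and (4.5), until that time the suppliers have total excess at least
$$3nY_r-|\mathcal V|X_0-nY_r\ge nY_r. \tag{4.6}$$
At least $n$ of them therefore have positive excess. Their total outflow $nf$ satisfies $\beta\le f\le J+C$, so the stage does end, and
$$\frac{Y_r}{J+C}\le T_r\le\frac{Y_r}{\beta},\qquad |\mathcal V|X_0\le\eta nT_r. \tag{4.7}$$
Apply Lemma 4.5 to block $r$, and set all remaining rows to zero. This extends the routing signal and the solution to time $t_{r+1}$.

By (4.3) and (4.7), each new collector ends the stage with volume at least $Y_r/2$. It started with no excess, so its final excess is at most $Y_r$.

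*Growth of the total volume.* During the stage, the sources release at most $C\eta nT_r+|\mathcal V|X_0\le nT_r$, and the other suppliers release at most $JnT_r$. Hence $Y_r\le(J+1)T_r$. A junction that is neither a supplier nor a collector loses at most $X_0$. By (4.3) and (4.7),
$$\begin{aligned}|x(t_{r+1})|-|x(t_r)|&\ge C\eta nT_r-nY_r+n\big((1-\eta)Y_r-4\eta T_r\big)-|\mathcal V|X_0\\&\ge(C-J-6)\,\eta nT_r=\eta nT_r .\end{aligned} \tag{4.8}$$
In particular, $Y_{r+1}\ge Y_r$.

*Old collectors drain in time.* Any 16 consecutive stages $s,\dots,s+15$ constructed so far, with $s\ge0$, last at least $Y_s/4$ in total. Otherwise, at their end, each of their $16n$ collectors would still hold at least $Y_s/4$. The total volume would then be at least $4nY_s$, whereas it is at most $3nY_s+C\eta nY_s/4<4nY_s$.

A collector of stage $s\ge-3$ receives no inflow during stages $\max(s+1,0),\dots,s+J$. These are at least $J-2=16\lceil4/\beta\rceil$ stages, so they last at least $Y_{\max(s,0)}/\beta$. This is long enough to remove its excess, which then stays zero until it is a collector again. Thus (H) holds at time $t_{r+1}$.

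*Conclusion.* By (4.7), $t_r\to\infty$, so the solution is global. Summing (4.8) gives $3Y_r\ge\eta t_r$. For $t\in[t_r,t_{r+1}]$ we therefore have $t\le3LY_r+Y_r/\beta\le4LY_r$. By (4.6),
$$|x(t)|\ge nY_r\ge\frac{wt}{4}\ge t. \qquad ∎$$

*Proof of Theorem 4.2.* We may assume $\rho\le1$. Take the network above with $\beta=\rho/4$ and with $L$ so large that its load is at most $\rho/2$. Add a one-cell junction, the *probe*, with exogenous inflow $\beta$. Its row may be any nonnegative vector on the ring with sum at most one. By Lemma 4.4, the new load is at most $\rho/2+2\beta=\rho$.

Suppose that a decentralized Lipschitz feedback $\zeta$ is robustly stabilizing, with ultimate bound $K$. The probe has an equilibrium with outflow $\beta$. Otherwise, by continuity, its feedback would be below $\beta$ everywhere, and its volume would tend to infinity.

Let $v$ be a ring junction and $\xi$ a local state with $|\xi|>K$. We claim that
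$$\sum_{i:\,\xi_i>0}\zeta_i(\xi)\ge\beta .$$
If not, start $v$ at $\xi$ and the probe at its equilibrium. Let the probe send exactly $\zeta_i(\xi)$ to every nonempty cell $i$ of $v$, and set all other rows to zero. Then $x^v(t)=\xi$ for all $t$, which contradicts the choice of $K$.

Thus all ring junctions satisfy the $\beta$-non-idling condition. At the sources, the proof of Theorem 4.1 used this condition only to keep their volumes at most $X_0$ when started empty. Those volumes are bounded by assumption and do not depend on the routing, so it suffices to enlarge $X_0$. With the row of the probe set to zero, that proof yields a solution with $|x(t)|\ge t$, a contradiction. ∎

**Remark 4.6.** The non-idling assumption cannot simply be deleted from Theorem 4.1. Suppose that every junction reacts instantly to its inflow, with $z^v=u^v/\max(1,|u^v|)$. Then $z\le\lambda+R^Tz$, and hence $z\le u\le a(R(t))$. At load at most one this gives $z=u$, so the queues never grow. They also never drain.

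## 5. Conclusions

We have shown that dynamical flow networks with Lipschitz feedback remain well posed under time-varying routing, but that decentralized feedback loses its stability guarantee. No positive load is small enough for every network to admit a robustly stabilizing decentralized Lipschitz feedback. Among decentralized controllers with memory and a fixed minimum service rate on long queues, the best worst-case load lies between the orders $1/L$ and $\log L/L$. Thus the best such controller improves on an arbitrary one by at most a logarithmic factor. A feedback that reads the downstream queues and may idle recovers every load below one.

It remains open whether the logarithm is necessary. It would also be valuable to know whether Theorems 4.1 and 4.2 hold on networks of polynomial size, or with a bound on the rate of change of the turning ratios.
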